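# STATISTICAL AND LWE-BASED COMPUTATIONAL LIMITS OF FISHER-AWARE GRAPH DISCOVERY IN NETWORKED RESTLESS BANDITS WITH STEEP LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a learner gains by steering a networked restless bandit into the responsive region of a saturating link. For every graph and policy, independent exposure noise with bounded density caps the Fisher information in terms of the entropy of the signal set. We then determine the best graph-recovery error on a ring of communities of size $d$. The model has independent uniform weights, Gaussian noise, a constant budget fraction, a logistic link of steepness $L=d^\lambda$, and a sufficiently long polynomial horizon $T$. Without computational limits, the optimal squared error per column is $\Theta(d\log d/(L^2T))$. Assuming Learning With Errors (LWE) and $\lambda\ge3/2$, it becomes $d^{2-o(1)}/(L^2T)$ when interventions must be chosen in polynomial time, even if the estimator is unrestricted. We also give an unconditional result for $\lambda<1$. With the graph known and the exposures independent of it, one greedy call collects at most a constant times the information of a random intervention.

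## 1 INTRODUCTION

In a restless bandit, a planner spends a limited budget on arms that evolve whether or not they are served. Anonymous (2026) couples the arms through an unknown sparse graph, along which interventions feed persistent exposures through a nonlinear link. A saturated link reveals almost nothing about the graph. Their algorithm, N-GDOI, therefore explores by maximizing a derivative-weighted information gain with greedy or beam search. Its recovery and regret bounds scale with $1/\kappa_{\exp}$, where $\kappa_{\exp}$ is the Fisher curvature that exploration is *assumed* to deliver.

How far these guarantees can be improved depends on how much curvature is available. For one target and a link of steepness $L$, a random intervention yields information of order $L$, and a well-aimed one yields order $L^2$. In a network, a single binary intervention must be aimed at all targets together. Persistence also carries fresh noise into every predictor, so the aim must be corrected in every round. This raises the following question.

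> *How many targets can one intervention keep responsive, and can such an intervention be found efficiently?*

On a random community graph with a sufficiently steep link, the two answers are far apart. Order $d/\log d$ of the $d$ targets in a community can be kept responsive. Under LWE, a polynomial-time policy manages only $d^{o(1)}$, even if it knows the graph. The paper makes four contributions.

- **Information ceiling.** Under independent noise with bounded density, we bound the Fisher information of every policy on every graph (Theorem 1).
- **Optimal recovery.** For the community model of Section 2, we give an algorithm and a lower bound that match up to constants. No excitation or localization condition is assumed (Theorem 2).
- **Computational gap.** In that model, under LWE and for $\lambda\ge3/2$, polynomial-time exploration loses a factor $d^{1-o(1)}$, and this exponent is tight. The difficulty lies entirely in collecting the data (Theorem 3).
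- **Greedy exploration.** Without hardness assumptions, we show that a single greedy call on graph-independent exposures falls polynomially short of the optimum (Theorem 4).

## 2 PROBLEM FORMULATION

**Exposure dynamics.** We use the model of Anonymous (2026). In round $t$ the learner sees the exposures $z^t\in\mathbb R^N$ and chooses $a^t\in\{0,1\}^N$ with $\|a^t\|_1\le M$. The action and the finite local states determine a signal $x^t$ in a finite set $\mathcal X\subseteq[0,x_{\max}]^N$. Then
$$z_j^{t+1}=\sigma(\theta_j^t)+\eta_j^{t+1},\qquad \theta_j^t=\alpha z_j^t+\langle P^\star_{\cdot j},x^t\rangle,\qquad z^0=\eta^0. \tag{1}$$
Here $\alpha\in(0,1)$, and the innovations are independent of one another and of the past. Let $\mathcal G_t$ be generated by $P^\star$ and everything that precedes the draw of $\eta^t$.

**Community model.** Fix $\alpha$, $\nu>0$, $\rho\in(0,1/2]$ and $\lambda>0$, and let $d\to\infty$ with $m=\rho d/2$ an integer. The $N=Kd$ arms form communities $V_1,\dots,V_K$ of size $d$, where $2\le K\le d^{O(1)}$. Each arm of $V_g$ is a parent of each arm of $V_{g+1}$, cyclically, and there are no other edges. Edge weights are independent and uniform on $[d^{-1/2},2d^{-1/2}]$.

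Local states are trivial, $x^t=a^t$, $M=\rho N$, and $\eta_j^t\sim\mathcal N(0,\nu^2)$. Rewards carry no information beyond actions and exposures. The link is
$$\sigma(u)=\frac1{1+e^{-L(u-\vartheta)}},\qquad L=d^\lambda,\qquad \vartheta=\frac{3m}{\sqrt d}. \tag{2}$$
Thus $\vartheta$ is the mean input from $\rho d$ active parents. The partition is unknown in our upper bound and may be known in our lower bounds.

Anonymous (2026) takes exposures to be bounded. Truncating the innovations at $\pm\nu\log d$ achieves this, and changes every probability over a polynomial horizon by $d^{-\omega(1)}$.

**Performance measures.** We measure information and recovery by
$$\mathcal I_T=\frac1{NT}\sum_{t<T}\sum_{j}\mathbb E\,\sigma'(\theta_j^t)^2,\qquad \mathrm{Err}=\frac1N\|\widehat P-P^\star\|_F^2 .$$
Probabilities include the draw of the weights. Constants $c,C>0$ depend only on the fixed parameters, and $d$ is always sufficiently large.

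**Efficient policies.** A policy is *efficient* if its actions are computed by randomized circuits of size polynomial in $d$, which read polynomially many digits of each real input. This places no restriction on the final estimator.

## 3 PROBE-AND-STEER ALGORITHM

Identification needs both responsive targets and varied actions. Our algorithm spends half of its budget on a random *probe*, and uses the other half to *steer* $k$ targets per community into the responsive region.

**Burn-in.** Draw $a^{(0)}$ uniformly among actions with $M-1$ ones, and let $a^{(i)}$ be $a^{(0)}$ with coordinate $i$ flipped. Play each of these $N+1$ actions for $n_0$ rounds, where $n_0$ is the polynomial given by Lemma 3. Put $r_0=1/(dL)$. By bisection, find to accuracy $r_0/8$ the zero $\widehat c_{ij}$ of the increasing function
$$\Psi_{ij}(x)=\sum_{t:\,a^t=a^{(i)}}\big[\sigma(\alpha z_j^t+x)-z_j^{t+1}\big].$$
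Let $\widetilde P_{ij}$ be $|\widehat c_{ij}-\widehat c_{0j}|$ rounded to $r_0\mathbb Z$, and reset it to zero if it is below $1/(2\sqrt d)$. Read the communities from the support of $\widetilde P$. If any of these steps fails, continue arbitrarily.

**Steering.** Given $2m$ disjoint ordered pairs $(i_l,i_l')$ in $V_g$, a sign vector $(u,s)\in\{\pm1\}^m\times\{\pm1\}^m$ defines an action $a(u,s)$ on $V_g$. It activates $i_l$ if the $l$th sign is positive, and $i'_l$ otherwise. For a target set $S\subseteq V_{g+1}$ and a probe $u$, we seek $s$ with
$$\big|\alpha z_j^t+\langle\widetilde P_{\cdot j},a(u,s)\rangle-\vartheta\big|\le 2/L\quad\text{for all }j\in S. \tag{3}$$

**Estimation.** Let $\chi_j^t$ indicate that target $j$ was successfully steered in round $t$. Let $\mathcal W_j$ be the box of vectors that are supported on the estimated parents of $j$ and lie within $r_0$ of $\widetilde P_{\cdot j}$ in every coordinate. With $\Sigma'=\sigma$, solve the convex program
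$$\widehat P_{\cdot j}\in\arg\min_{w\in\mathcal W_j}\sum_t\chi_j^t\Big[\Sigma\big(\alpha z_j^t+\langle w,a^t\rangle\big)-z_j^{t+1}\langle w,a^t\rangle\Big]. \tag{4}$$

> **Algorithm 1: Probe-and-Steer($k$)**
> 1. Run the burn-in, then idle for one round.
> 2. In each remaining round, and for each community $V_g$:
>    - Draw, uniformly and independently, a $k$-subset $S\subseteq V_{g+1}$, the $2m$ pairs, and the probe $u$.
>    - If (3) has a solution, play $a(u,s)$ for the lexicographically first one, and set $\chi_j^t=1$ for $j\in S$.
>    - Otherwise play $a(u,\mathbf 1)$.
> 3. Return (4), with all other $\chi_j^t$ equal to zero.

Each steering round activates exactly $M$ arms. For $k=1$, (3) is a subset-sum problem with polynomially bounded integers. Dynamic programming solves it, so the whole algorithm runs in polynomial time.

## 4 THEORETICAL ANALYSIS

We first bound the information available to any policy and show that Algorithm 1 attains the bound. We then restrict the policy to be efficient, and finally to be greedy.

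**Information ceiling.** The first result holds for the general model (1).

**Theorem 1 (Entropy bound on Fisher information).** *Let $\sigma$ be nondecreasing and $C^1$, with values in an interval of length one and $\sigma'\le L_\sigma$. Suppose the innovations have densities bounded by $f_{\max}$, and let $h=N^{-1}\log|\mathcal X|>0$. For every graph and every policy, including one that knows the graph,*
$$\frac1N\sum_j\mathbb E\big[\sigma'(\theta_j^t)^2\mid\mathcal G_t\big]\le\frac{2hL_\sigma^2}{\log(1+h\alpha L_\sigma/f_{\max})}. \tag{5}$$

**Remark 1.** Suppose every arm has a parent. Testing Assumption 3 of Anonymous (2026) on a parent's coordinate vector shows that $\kappa_{\exp}$ is at most $x_{\max}^2$ times the right side of (5).

**Optimal graph recovery.** The remaining results concern the community model.

**Theorem 2 (Statistical rate).** *There are constants $\tau_0\ge5$ and $c_\star>0$ such that the following hold for $T=\lceil d^\tau\rceil$ with any fixed $\tau\ge\tau_0$.*

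*(a) For $1\le k\le c_\star d/\log d$, Algorithm 1 has $\mathcal I_T\ge cL^2k/d$. With probability at least $0.9$,*
$$\mathrm{Err}\le \frac{Cd^2}{kL^2T}.$$

*(b) Every learner has $\mathcal I_T\le CL^2/\log d$. With probability at least $1/4$,*
$$\mathrm{Err}\ge \frac{c\,d\log d}{L^2T}.$$

**Remark 2 (Comparison of rates).** The two parts match at the largest $k$. Now insert the best curvature allowed by Remark 1 into Theorem 1 of Anonymous (2026), with signal bound $B_x=M$. The resulting bound on $\mathrm{Err}$ is of order at least $M^2d\log^3d/(L^2T)$. In this model a factor $M^2\log^2d$ can be removed from that expression, and no more.

**Efficient exploration.** Our hardness assumption is LWE with polynomial modulus (Assumption 1 in Appendix B).

**Theorem 3 (Computational rate).** *Assume LWE. Fix $\lambda>1/2$ and $\varepsilon\in(0,1)$, put $\zeta=\min\{\lambda-1/2,\,1\}$, and take $T$ as in Theorem 2. Every efficient policy, even one that is given $P^\star$, satisfies*
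$$\mathcal I_T\le L^2d^{-\zeta+\varepsilon}.$$
*If the policy is not given the weights, then every estimator applied to its data satisfies, with probability at least $1/4$,*
$$\mathrm{Err}\ge\frac{d^{1+\zeta-\varepsilon}}{L^2T}.$$

**Remark 3 (Tightness and scope).** For $\lambda\ge3/2$, the efficient choice $k=1$ matches this bound up to $d^\varepsilon$. Steering one target per community at a time is therefore essentially the best efficient strategy. It needs $d^{1-o(1)}$ times as many rounds as the optimal strategy. The theorem applies to the entire adaptive trajectory, so it covers every polynomial-time implementation of N-GDOI. The condition $\lambda>1/2$ says that the responsive region is polynomially narrower than one edge weight.

**Greedy exploration.** A *greedy oracle* starts from $A=\emptyset$, repeatedly adds the arm $i$ that maximizes a score $F(A\cup\{i\})$, and may stop at any time. Ties are broken by index. The score $F(A)$ may be any function of $A$, the exposures, and the rows $(P^\star_{i\cdot})_{i\in A}$. This includes the information gain of N-GDOI with the true graph plugged in and graph-independent design matrices.

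**Theorem 4 (Greedy barrier).** *Let $z\sim\mathcal N(\bar z,\nu^2I)$ be independent of $P^\star$, with $\bar z\in[0,1]^N$ fixed. For every $\lambda>0$, the output $a$ of any greedy oracle satisfies*
$$\frac1N\sum_j\mathbb E\,\sigma'\big(\alpha z_j+\langle P^\star_{\cdot j},a\rangle\big)^2\le C\Big(L+\frac{L^2\log d}{d}\Big).$$

**Remark 4.** Activating $\rho d$ random arms per community gives each predictor a density bounded below near $\vartheta$, and hence information of order $L$. For $\lambda<1$, greedy search improves on this by at most a constant factor. The optimum improves on it by a factor of order $L/\log d$.

## 5 CONCLUSION

In the community model, Fisher-aware exploration can come within a logarithmic factor of keeping every target responsive. Under LWE and for $\lambda\ge3/2$, efficient exploration does essentially no better than serving one target per community. These results concern information and graph recovery, and we claim no regret lower bound. Tight efficient rates for $\lambda<3/2$, short horizons, and graphs without community structure remain open.

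## A RELATED WORK

**Active identification and design.** Statistical limits of adaptive sampling are known for classification boundaries (Castro & Nowak, 2008) and linear systems (Chatzikiriakos et al., 2025). Theorem 1 is in the spirit of data-rate limits in control (Tatikonda & Mitter, 2004). Optimal design can be hard in the worst case (Bansal & Xu, 2026), and familiar statistical–computational gaps restrict the analysis of given data (Berthet & Rigollet, 2013). Theorem 3 is an average-case result that restricts only the collection of data.

**Perceptrons and lattices.** Condition (3) is a shifted symmetric binary perceptron (Aubin et al., 2019). Gamarnik et al. (2022) prove barriers for stable algorithms in that model, whereas Theorem 4 assumes no stability. The closest hardness result is that of Vafa & Vaikuntanathan (2025), who show that satisfying *all* of a prescribed family of constraints is lattice-hard. An explorer may satisfy any $d^\varepsilon$ of the $d$ constraints, and guessing its choice would cost superpolynomial time. We handle this with the lossy-matrix technique of Goldwasser et al. (2010) and Alwen et al. (2013).

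**Proof ingredients.** Lemma 5 is a statement of random subset-sum type (Turner et al., 2020; Becchetti et al., 2022), proved here in the form we need. Its projection of a large set onto a random direction follows an idea of Chakrabarti & Regev (2012). The Gaussian splitting in Lemma 6 is that of Bauerschmidt & Bodineau (2019). The leave-out step in Theorem 4 resembles stable sample compression (Bousquet et al., 2020).

## B NOTATION AND ASSUMPTIONS

The link (2) satisfies
$$\sigma'(\vartheta)=\max\sigma'=L/4,\qquad \sigma'(u)\le Le^{-L|u-\vartheta|},\qquad \sigma'(u+x)\le e^{L|x|}\sigma'(u). \tag{6}$$
Besides the inequalities of Hoeffding, Azuma and Pinsker, we use three standard facts.

- **(F1) Chebyshev.** A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2x)^n$ on $[-x,x]$, for $x\ge1$.
- **(F2) Operator norm.** A matrix of size at most $d\times d$ with independent centered entries bounded by $d^{-1/2}$ has norm at most $C_0$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).
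- **(F3) Bernstein.** A sum $Z$ of independent $[0,b]$-valued variables satisfies $\sqrt Z\le\sqrt{\mathbb EZ}+\sqrt{bx}$ with probability at least $1-e^{-x}$.

**Assumption 1 (LWE).** *Let $d^{\Omega(1)}\le n\le Q\le d^{O(1)}$ with $Q$ prime. Let $B\in\mathbb Z_Q^{d\times n}$ and $x\in\mathbb Z_Q^n$ be uniform, and let $e$ have independent $\mathcal N(0,n)$ entries rounded to integers. Polynomial-size circuits distinguish $(B,Bx+e\bmod Q)$ from uniform with advantage at most $d^{-\omega(1)}$.*

This follows from the worst-case hardness, for quantum circuits, of approximating the shortest independent vectors problem within polynomial factors (Regev, 2009). Only Theorem 3 uses it.

## C PROOFS OF THE MAIN THEORETICAL RESULTS

### C.1 Proof of Theorem 1

**Lemma 1 (Maximal inequality).** *For each $y$ in a finite set $\mathcal Y$, let $\phi_1(y),\dots,\phi_n(y)$ be independent, $[0,1]$-valued, and of mean at most $p$. Then for every $\beta>0$,*
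$$\mathbb E\max_y\sum_j\phi_j(y)\le\frac{\log|\mathcal Y|+np(e^\beta-1)}{\beta}.$$

*Proof.* Convexity gives $\mathbb Ee^{\beta\phi_j(y)}\le\exp(p(e^\beta-1))$. Apply Jensen's inequality and bound the maximum of the exponentials by their sum. ∎

Condition on $\mathcal G_t$. For $x\in\mathcal X$, put $\phi_j(x)=\sigma'(\alpha z_j^t+\langle P^\star_{\cdot j},x\rangle)^2/L_\sigma^2$. These variables are independent over $j$. Since $\int\sigma'^2\le L_\sigma$, their means are at most $p=f_{\max}/(\alpha L_\sigma)$. The realized signal does no better than the best $x\in\mathcal X$. Lemma 1 with $\beta=\log(1+h/p)$ gives (5). ∎

### C.2 Proof of the Information–Error Bound

**Lemma 2.** *In the community model, suppose a policy that is not given the weights has $\mathcal I_T\le J$, where $JT\ge L^2+d$. Then every estimator has $\mathrm{Err}\ge cd/(JT)$ with probability at least $1/4$.*

*Proof.* We use Assouad's method. Let $\epsilon_0=c'/\sqrt{JT}$ with $c'\le1/4$. Choose $\epsilon\in[\epsilon_0/2,\epsilon_0]$ such that $1/(4\epsilon\sqrt d)$ is an integer. Note that $2\epsilon L\le1$.

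Cut the weight interval into cells of length $4\epsilon$. Swapping the two halves of each cell preserves the uniform law and moves every point by $2\epsilon$. Let $P'$ be obtained from $P$ by applying this swap to edge $(i,j)$. The chain rule and (6) give
$$\mathrm{KL}(\mathbb P_P\|\mathbb P_{P'})\le\frac{2e^2\epsilon^2}{\nu^2}\sum_t\mathbb E_P\,\sigma'(\theta_j^t)^2 .$$
Averaged over $P$ and over edges, this is at most $2e^2\epsilon^2JT/\nu^2$, which is at most $2/25$ for small $c'$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/5$.

The events $\{|\widehat P_{ij}-P_{ij}|<\epsilon\}$ and $\{|\widehat P_{ij}-P'_{ij}|<\epsilon\}$ are disjoint. Hence the expected fraction of edges with error at least $\epsilon$ is at least $2/5$. This fraction is therefore at least $1/5$ with probability at least $1/4$, and in that case $\mathrm{Err}\ge d\epsilon^2/5$. ∎

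### C.3 Proof of Burn-In Accuracy

**Lemma 3.** *For some $n_0=d^{O(1)}$, with probability $1-o(1)$, the matrix $\widetilde P$ has the correct support and $\max_{ij}|\widetilde P_{ij}-P^\star_{ij}|\le r_0$.*

*Proof.* Let $c_{ij}=\langle P^\star_{\cdot j},a^{(i)}\rangle$. Apply Hoeffding's inequality to the hypergeometric number of active parents, and then to their weights. With probability $1-o(1)$, all $c_{ij}$ lie within $C\sqrt{\log d}$ of $\vartheta$.

On this event, while $a^{(i)}$ is played, $\theta_j^t$ has conditional density at least $d^{-C}$ on $[\vartheta-2,\vartheta+2]$ given $\mathcal G_t$. Let $\epsilon=r_0/8$. Since $\sigma(\vartheta+1)-\sigma(\vartheta-1)\ge1/3$,
$$\mathbb E\big[\,|\sigma(\theta_j^t\pm\epsilon)-\sigma(\theta_j^t)|\;\big|\;\mathcal G_t\big]\ge\epsilon d^{-C}/3 .$$
We also have
$$\Psi_{ij}(c_{ij}\pm\epsilon)=\sum_t\big[\sigma(\theta_j^t\pm\epsilon)-\sigma(\theta_j^t)-\eta_j^{t+1}\big].$$
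By Azuma's inequality and Gaussian tails, with probability $1-o(1)$ all these sums are within $C\sqrt{n_0}\log d$ of their drifts. For a large enough polynomial $n_0$, each $\Psi_{ij}$ therefore changes sign within $\epsilon$ of $c_{ij}$. Thus $|\widehat c_{ij}-c_{ij}|\le r_0/4$.

Finally, $P^\star_{ij}=|c_{ij}-c_{0j}|$ and rounding costs at most $r_0/2$. Thresholding recovers the support because $r_0<1/(2\sqrt d)$. ∎

Choose $\tau_0\ge5$ so that step 1 of Algorithm 1 takes at most $d^{\tau_0}/2$ rounds.

### C.4 Proof of Simultaneous Steering

Fix the pairs and the probe in one community, and let $\mathcal A=\{a(u,s):s\in\{\pm1\}^m\}$. Call $A\subseteq\mathcal A$ *large* if $|A|\ge e^{-m/16}2^m$. A *random constraint* is the requirement $|Y(a)|\le1/L$, where
$$Y(a)=g+\langle v,a\rangle-\vartheta,$$
$v$ consists of $d$ independent edge weights, and $g\sim\mathcal N(0,\alpha^2\nu^2)$ is independent of $v$.

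**Lemma 4 (Cost of one constraint).** *There are constants $c_1,c_2,C_1,C_2$ with the following property. For every large $A$, there is an integer $\Lambda=\Lambda(A,v,g)\ge1$ with $\mathbb Ee^{c_1\Lambda}\le C_1$. Whenever $\Lambda\le c_2d/\log d$, at least a fraction $d^{-C_2\Lambda}$ of $A$ satisfies the constraint.*

*Proof.* Given $(v,g)$, let $\mu$ be the law of $Y(a)$ for uniform $a\in A$, and let $q=\mu([-1/L,1/L])$. We show that a smoothed version of $\mu$ is close to an entire function, which cannot be too small on any interval.

*Step 1: spread.* Put $R^2=1+2\int y^2\,d\mu$. For fixed $a$, the variable $Y(a)$ is centered and $C$-sub-Gaussian. Jensen's inequality gives $\mathbb Ee^{cR^2}\le C$. Markov's inequality gives $\mu([-R,R])\ge1/2$.

*Step 2: Fourier decay.* By Hoeffding's inequality, independent uniform $a,a'\in A$ differ in fewer than $m/4$ pairs with probability at most $e^{m/16}e^{-m/8}$. Hence, for some $c_0\in(0,1]$,
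$$\mathbb E|\widehat\mu(\xi)|^2\le\mathbb E_{a,a'}\Big|\operatorname{sinc}\frac{\xi}{2\sqrt d}\Big|^{\|a-a'\|_1}\le2e^{-c_0\min(\xi^2,d)}, \tag{7}$$
where $\operatorname{sinc}x=(\sin x)/x$.

Let $w=1/(2L)$ and let $\varphi$ be the triangular density on $[-w,w]$. Then $\varphi\le1/w$, $0\le\widehat\varphi\le1$, and $\int\widehat\varphi=2\pi/w$. Define
$$W=1+\int_{|\xi|\le\sqrt d}|\widehat\mu|\,e^{c_0\xi^2/4}\,d\xi+e^{c_0d/4}\int_{|\xi|>\sqrt d}|\widehat\mu|\,\widehat\varphi\,d\xi .$$
Since $L$ is polynomial in $d$, (7) gives $\mathbb EW\le C$.

Let $f=\mu*\varphi$ and define the entire function
$$f_0(y)=\frac1{2\pi}\int_{|\xi|\le\sqrt d}\widehat\mu(\xi)\,\widehat\varphi(\xi)\,e^{-i\xi y}\,d\xi .$$
On the real line, $|f-f_0|\le\epsilon:=We^{-c_0d/4}$. Since $|\xi y|\le c_0\xi^2/4+|y|^2/c_0$, we also have $|f_0|\le H:=We^{64R^2/c_0}$ on the complex disc $|y|\le8R$.

*Step 3: extrapolation.* Set $\Lambda=\lceil\log_2(16RH)\rceil$. Then $\Lambda\le C(R^2+\log W)$, so Cauchy–Schwarz gives the claimed exponential moment.

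Let $f_1$ be the Taylor polynomial of $f_0$ at zero of degree $\Lambda$. Cauchy's estimates give
$$|f_0(y)-f_1(y)|\le2H\big(|y|/(8R)\big)^{\Lambda+1}\qquad(|y|\le4R).$$
On $[-w,w]$ we have $0\le f\le q/w$, and therefore
$$|f_1|\le q/w+\epsilon+2H\big(w/(8R)\big)^{\Lambda+1}.$$
By Step 1, $f$ has mass at least $1/2$ on $[-2R,2R]$, so $f(y_0)\ge1/(8R)$ for some $y_0$ in that interval. Applying (F1) to $f_1$ at $y_0$ and adding the approximation errors gives
$$\frac1{8R}\le\Big(\frac{4R}w\Big)^{\Lambda}\Big(\frac qw+2\epsilon\Big)+H2^{-\Lambda}.$$
The last term is at most $1/(16R)$. Hence
$$\frac qw+2\epsilon\ge\frac1{16R}\Big(\frac w{4R}\Big)^\Lambda . \tag{8}$$

Suppose $\Lambda\le c_2d/\log d$ with $c_2\le1$. Then $R\le\Lambda\le d$, so the right side of (8) is at least $d^{-C_3\Lambda}\ge e^{-C_3c_2d}$, where $C_3$ depends only on $\lambda$. Also $W\le2^\Lambda$, so $4\epsilon\le e^{-c_0d/8}$. Taking $c_2\le c_0/(8C_3)$ gives $q\ge(w/2)d^{-C_3\Lambda}\ge d^{-C_2\Lambda}$. ∎

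**Lemma 5 (Many constraints).** *There are $c_3,c_4>0$ such that $k\le c_3d/\log d$ independent random constraints have a common solution in $\mathcal A$ with probability at least $1-e^{-c_4d/\log d}$.*

*Proof.* Let $A_j$ be the solution set of the first $j$ constraints, with $A_0=\mathcal A$. If $A_{j-1}$ is large, let $\Lambda_j$ be given by Lemma 4 for $A_{j-1}$ and the $j$th constraint. Otherwise let $\Lambda_j=0$. Put
$$D=\min\{c_2d,\ m/(16C_2)\}/\log d .$$
If $\sum_j\Lambda_j\le D$, induction shows that every $A_j$ is large, and so $A_k\ne\emptyset$. Successive conditioning gives $\Pr(\sum_j\Lambda_j>D)\le C_1^ke^{-c_1D}$. For small $c_3$ this is at most $e^{-c_1D/2}$. ∎

### C.5 Proof of Excitation

Steering could in principle cancel the variation supplied by the probe. The exposure noise prevents this.

**Lemma 6.** *Let $k\le c_\star d/\log d$ with $c_\star$ small enough. With probability $1-o(1)$ over the weights and the burn-in, the following holds in every steering round. For every $j$ and every $v$ supported on the parents of $j$,*
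$$\mathbb E\big[\chi_j^t\langle v,a^t\rangle^2\mid\mathcal G_t\big]\ge c\,\frac kd\,\|v\|_2^2. \tag{9}$$

*Proof.* *Step 1: steering rarely fails.* Fix a community. Define the $k\times m$ matrix $U_{jl}=(P^\star_{i_lj}-P^\star_{i'_lj})/2$ over $j\in S$ and the probe pairs. Define $\widetilde U$ from $\widetilde P$ in the same way. Call the round *bad* if $\|U\|>C_0$, or if no $s$ puts all true predictors of $S$ within $1/L$ of $\vartheta$.

Suppose first that the exposures were $\mathcal N(0,\nu^2I)$ and independent of the weights. By Lemma 5 and (F2), the round would be bad with probability at most $2e^{-c_4d/\log d}$. By Markov's inequality and a union bound, with probability $1-o(1)$ the weights make the conditional probability at most $e^{-c_4d/(2\log d)}$ in every community. Fix such weights and assume the conclusion of Lemma 3. The idle round makes $\widetilde P$ measurable with respect to $\mathcal G_t$.

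Given $\mathcal G_t$, the actual vector $z^t_S$ is Gaussian with mean in $[0,1]^k$. Its likelihood ratio against the centered law has second moment at most $e^{k/\nu^2}$. For small $c_\star$, Cauchy–Schwarz gives
$$\Pr(\text{bad}\mid\mathcal G_t)\le\delta:=e^{-c_4d/(8\log d)} .$$
In a round that is not bad, (3) is solvable because $dr_0=1/L$.

*Step 2: the probe is not cancelled.* Condition further on $S$ and on pairs with $\|U\|\le C_0$. Then $\|\widetilde U\|\le C_0+1$. The steering vector $s$ is a function of
$$y=\widetilde Uu+\alpha\eta^t_S .$$
Let $y'=u+\beta g'$, where $g'$ is standard Gaussian and $\beta=\alpha\nu/(C_0+1)$. Since $\beta^2\widetilde U\widetilde U^\top\preceq\alpha^2\nu^2I$, the pair $(u,y)$ can be realized by setting $y$ equal to $\widetilde Uy'$ plus independent Gaussian noise. Given $y'$, the coordinates of $u$ are independent. Hence, for every $b\in\mathbb R^m$,
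$$\mathbb E\operatorname{Var}(\langle b,u\rangle\mid y)\ge\mathbb E\operatorname{Var}(\langle b,u\rangle\mid y')=c\|b\|_2^2 .$$
Take $b_l=(v_{i_l}-v_{i'_l})/2$. Then $\langle v,a(u,s)\rangle$ equals $\langle b,u\rangle$ plus a function of $y$. Its conditional second moment is therefore at least $c\|b\|_2^2$.

*Step 3: averaging over the pairs.* On the $d$ parents, write $v=\bar v\mathbf 1+v^\perp$ with $v^\perp\perp\mathbf 1$. For uniform pairs, $\mathbb E\|b\|_2^2=m\|v^\perp\|_2^2/(2(d-1))$. We always have $\|b\|_2\le\|v\|_2$. Thus
$$X:=\mathbb E\big[1\{j\in S\}\langle v,a^t\rangle^2\mid\mathcal G_t\big]\ge c\,\frac kd\,\|v^\perp\|_2^2-C\delta\|v\|_2^2 .$$
Exactly $2m$ parents are active, so
$$4m^2\bar v^2\le2\langle v,a^t\rangle^2+4m\|v^\perp\|_2^2 .$$
Take expectations on the event $\{j\in S\}$ and use $\|v\|_2^2=d\bar v^2+\|v^\perp\|_2^2$. This gives $(k/d)\|v\|_2^2\le CX+C\delta\|v\|_2^2$. Failed rounds contribute at most $d\delta\|v\|_2^2$ to $X$. Since $\delta=d^{-\omega(1)}$, (9) follows. ∎

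### C.6 Proof of Theorem 2

*(a)* Work on the events of Lemmas 3 and 6, so that $P^\star_{\cdot j}\in\mathcal W_j$. If $\chi_j^t=1$, every $w\in\mathcal W_j$ gives a predictor within $3/L$ of $\vartheta$, where $\sigma'\ge cL$ by (6). Taking $v$ to be a coordinate vector in (9) yields $\mathcal I_T\ge cL^2k/d$.

Restrict actions to the parents of $j$, and let $\Gamma_j=\sum_t\chi_j^ta^t(a^t)^\top$. Apply Azuma's inequality entrywise. With probability $1-o(1)$, every $\Gamma_j$ is within $d\sqrt T\log d$ in operator norm of the sum of its conditional means. This deviation is $o(T/d)$ because $T\ge d^5$. By (9), $\Gamma_j\succeq c(Tk/d)I$. The objective in (4) is therefore $cLTk/d$-strongly convex on $\mathcal W_j$.

Its gradient at $P^\star_{\cdot j}$ is the martingale sum $G_j=-\sum_t\chi_j^t\eta_j^{t+1}a^t$. Since $j$ is selected with probability $k/d$ and $\|a^t\|_2^2\le d$, we have $\mathbb E\|G_j\|_2^2\le\nu^2Tk$. First-order optimality gives
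$$\|\widehat P_{\cdot j}-P^\star_{\cdot j}\|_2\le \frac{Cd\,\|G_j\|_2}{LTk}.$$
By Markov's inequality, $N^{-1}\sum_j\|G_j\|_2^2\le20\nu^2Tk$ with probability at least $0.95$. This proves (a).

*(b)* Apply Theorem 1 with $\mathcal X=\{0,1\}^N$ and $L_\sigma=L/4$ to get $\mathcal I_T\le CL^2/\log d$. Lemma 2 then gives the error bound. ∎

### C.7 Proof of Theorem 3

We replace one block of the graph by an indistinguishable block on which actions have few distinct effects modulo one. Lemma 1 then applies with a much smaller entropy.

Let $\ell=(\log d)/L$, and call $j$ *responsive* in round $t$ if $|\theta_j^t-\vartheta|\le\ell$. By (6),
$$\sigma'(\theta_j^t)^2\le L^2\big(1\{j\text{ responsive}\}+d^{-2}\big). \tag{10}$$
Let $V_{g+1}$ be a community with the largest expected number of responsive pairs $(t,j)$.

*Two worlds.* Let $n=\lceil d^{\varepsilon/2}\rceil$ and let $Q$ be a prime in $[2d^2L,4d^2L]$. Given $A\in\{0,\dots,Q-1\}^{d\times d}$, define the weights from $V_g$ to $V_{g+1}$ by
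$$P_{ij}=\frac1{\sqrt d}\Big(1+\frac{A_{ij}+\omega_{ij}}Q\Big),$$
where the $\omega_{ij}$ are independent and uniform on $[0,1)$. Draw all other weights as usual.

In the *real world*, $A$ is uniform, which gives exactly the community model. In the *lossy world*, $A=BX+E\bmod Q$. Here $B\in\mathbb Z_Q^{d\times n}$ and $X\in\mathbb Z_Q^{n\times d}$ are uniform, and $E$ has independent LWE errors. Assumption 1 and a hybrid argument over the columns show that the two laws of $A$ are computationally indistinguishable.

*Every policy fails in the lossy world.* Except with probability $d^{-\omega(1)}$, all $|E_{ij}|\le n$. Condition on such $B,X,E$ and on $\mathcal G_t$. For an action $a$ on $V_g$, put $y=B^\top a\in\mathbb Z_Q^n$. Then
$$\sqrt d\,\langle P_{\cdot j},a\rangle\equiv\frac{(X^\top y)_j}Q+\Delta_j\pmod 1,\qquad|\Delta_j|\le\frac{d(n+1)}Q\le\frac1L .$$
A responsive target $j$ must therefore have $\phi_j(y)=1$, where
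$$\phi_j(y)=1\Big\{\operatorname{dist}\Big(\sqrt d\,(\alpha z_j^t-\vartheta)+\frac{(X^\top y)_j}Q,\ \mathbb Z\Big)\le\sqrt d\,\ell+\frac1L\Big\}.$$
For fixed $y$, these indicators are independent over $j$. A Gaussian of standard deviation $\alpha\nu\sqrt d\ge1$, reduced modulo one, has density at most $2$. The means are thus at most $p=8\sqrt d(\log d)/L$.

Apply Lemma 1 with $\mathcal Y=\mathbb Z_Q^n$ and $\beta=1$. Whatever action is chosen, the expected responsive fraction of $V_{g+1}$ is at most
$$\frac{n\log Q}d+2p+d^{-\omega(1)}\le Cd^{-\zeta+\varepsilon/2}\log d. \tag{11}$$

*Transfer to the real world.* Given $A$, a distinguisher builds the graph and simulates the policy for $T$ rounds, handing it the graph if required. It reports whether a uniformly random pair $(t,j)$ with $j\in V_{g+1}$ is responsive.

This distinguisher has polynomial size. While the actions agree, numerical errors in (1) grow by a factor of at most $1+L$ per round, so polynomially many digits keep them exponentially smaller than the precision read by the policy. Exposures have bounded conditional densities. Hence the digits read by the policy and the final test agree with those of the exact process, except with probability $d^{-\omega(1)}$.

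It follows that (11) also holds in the real world, up to $d^{-\omega(1)}$. Together with (10), this proves the bound on $\mathcal I_T$. Applying that bound with $\varepsilon/2$ in Lemma 2 gives the error bound. ∎

### C.8 Proof of Theorem 4

Fix a community $V=V_g$. Let $\phi=\sigma'^2/L^2$, so that $0\le\phi\le1$ and $\int\phi\le1/L$. Define $\phi_r(x)=\mathbb E\,\phi(x+Z_r)$, where $Z_r$ is a sum of $r$ independent edge weights. For $r\ge1$, the density of $Z_r$ is at most $C\sqrt{d/r}$. Hence $\phi_r\le b_r$, where $b_0=1$ and $b_r=C\sqrt{d/r}/L$. For $B\subseteq V$, set
$$\Phi_r(B)=\sum_{j\in V_{g+1}}\phi_r\Big(\alpha z_j+\sum_{i\in B}P^\star_{ij}\Big).$$
We must bound $\Phi_0(A\cap V)$, where $A$ is the greedy output.

*Leaving out a block.* For nonempty $R\subseteq V$, run the oracle to exhaustion with the arms of $R$ barred. Let $\mathcal L(R)$ be the family of intersections of its successive sets with $V$. This family has at most $d+1$ members and does not depend on the rows indexed by $R$.

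Condition on $z$ and on all other rows. For $B\in\mathcal L(R)$, the quantity $\Phi_r(B\cup R)$ is a sum of independent $[0,b_r]$-valued terms with total mean $\Phi_{r+|R|}(B)$. Put
$$x_l=l\log(ed/l)+5\log d\le6l\log(ed/l).$$
Apply (F3) and take a union bound over $R$, $B\in\mathcal L(R)$ and $0\le r\le d$. With probability $1-O(d^{-2})$, all of them satisfy
$$\sqrt{\Phi_r(B\cup R)}\le\sqrt{\Phi_{r+|R|}(B)}+\sqrt{b_r\,x_{|R|}}. \tag{12}$$
Since $\mathbb E\,\Phi_r(\emptyset)\le Cd/L$, (F3) also shows that, with probability $1-O(d^{-2})$,
$$\sqrt{\Phi_r(\emptyset)}\le C\big(\sqrt{d/L}+\sqrt{\log d}\big)\quad\text{for all }r\le d. \tag{13}$$

*Chaining the choices.* List the oracle's choices in $V$ in order, and split the list into consecutive blocks starting from the end. The last block is a single arm. Each earlier block is followed by $r=1,2,4,\dots$ choices and has size at most $r$.

If $R$ is a block and $B$ is the set of earlier choices in $V$, then $B\in\mathcal L(R)$. Indeed, barring $R$ changes nothing until the oracle first selects an arm of $R$. Chaining (12) over the blocks and using (13) gives
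$$\sqrt{\Phi_0(A\cap V)}\le C\Big(\sqrt{d/L}+\sqrt{\log d}\Big)+C\sqrt{\frac dL}\sum_{r=2^i\le d}\Big(\frac rd\Big)^{1/4}\sqrt{\log\frac{ed}r}.$$
The sum is bounded by a constant. On the exceptional event, $\Phi_0\le d$. Therefore $\mathbb E\,\Phi_0(A\cap V)\le C(d/L+\log d)$. Multiplying by $L^2/d$ and averaging over communities proves the theorem. ∎
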